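\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{{\cal R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On the oracle complexity of feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a convex problem can be solved when its constraint set is
accessible only through feasible inexact projections with forcing parameter
$\gamma\ge0$. The inexact gradient projection method has been analyzed for
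$\gamma<1/2$. We show that the critical value for the oracle is $\gamma=1$. For
smooth convex problems, the optimal error of deterministic methods after $N$
calls is of order $\min\{1/N,\,1/((1-\gamma)N)^2\}$ if $\gamma<1$, and of order
$1/N$ if $\gamma\ge1$. For strongly convex problems with condition number
$\kappa$ and $\gamma<1$, the optimal linear rate is exactly the positive root of
$r^2=(1-\gamma)\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,r+\gamma$. For convex
feasibility, inexactness multiplies the optimal number of projections,
asymptotically, by exactly $(1+\gamma)/(1-\gamma)$. The lower bounds hold even
for methods that know the objective function completely.
\end{abstract}

\section{Introduction}

We consider the constrained convex optimization problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
where $C\subset\R^n$ is closed and convex and $f:\R^n\to\R$ is convex. We write
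$x^*$ for a solution and $f^*$ for the optimal value. When projecting onto $C$ is
expensive, the projection of a point $v$ may be replaced by any $w\in C$ such that
\begin{equation}\label{eq:R}
\ip{v-w}{y-w}\le\gamma\|w-u\|^2,\qquad\forall~y\in C,
\end{equation}
where $u\in C$ is a reference point and $\gamma\ge0$ is a forcing parameter; see
\cite{AFP,OFS}. A Frank--Wolfe inner loop can test this condition, and no
summable sequence of tolerances has to be prescribed.

Ferreira, Lemes and Prudente \cite{FLP} proved that, for $\gamma<1/2$, condition
\eqref{eq:R} implies the inexactness criterion of Birgin, Mart\'{\i}nez and Raydan
\cite{BMR}. In that range they gave an ${\cal O}(1/N)$ bound for the inexact
gradient projection method on convex problems. However, they define the inexact
projection for every $\gamma\ge0$, and the best value in their experiments on the
spectrahedron was $\gamma=0.4999$, the largest one tested. This suggests a
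question about the projection itself, independent of any particular method:
\emph{how much is a projection with forcing parameter $\gamma$ worth, compared
with an exact one, and how large can $\gamma$ be?}

Condition \eqref{eq:R} belongs to the family of relative error rules for proximal
methods. Solodov and Svaiter \cite{SS} proved convergence of a relaxed proximal
point method under a rule which, for zero residual, corresponds to $\gamma<1$.
The accelerated schemes known to us are more restrictive. The rule of Monteiro
and Svaiter \cite{MS} corresponds to $\gamma\le1/2$. The inexact FISTA of
Bello-Cruz, Gon\c{c}alves and Krislock \cite[Theorem~7]{BGK}, specialized to
\eqref{eq:R} with reference points allowed outside $C$, has the bound
$2L\|x^0-x^*\|^2/((1-2\gamma)(N+1)^2)$. Lower bounds are known for exact proximal
oracles \cite{WS}, linear minimization oracles \cite{Jaggi,Lan} and sparse
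projection oracles \cite{Garber}. We are not aware of any lower bound that depends
on $\gamma$.

In this paper we answer the question with matching upper and lower bounds. Let
$d_0$ bound the initial distance to a solution, let $\Delta$ bound the diameter
of $C$, and let $N$ be the number of inexact projections.
\begin{enumerate}
\item If $\nabla f$ is $L$-Lipschitz and $f(x^0)-f^*\le Ld_0^2$, the optimal error
in function values is, up to universal constants,
\[
L\min\Big\{d_0^2,\ \frac{\Delta^2}{N},\ \frac{d_0^2}{(1-\gamma)_+^2N^2}\Big\}
\]
(Theorem~\ref{th:C}). Hence acceleration is possible if and only if $\gamma<1$.
For $\gamma\ge1$, the Frank--Wolfe rate is attainable and cannot be improved.
\item If $f$ is also $\mu$-strongly convex and $\gamma<1$, the optimal linear rate
for the distance to the solution is the positive root $r$ of
\begin{equation}\label{eq:r}
r^2=(1-\gamma)\,q\,r+\gamma,\qquad q:=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}
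\end{equation}
(Theorem~\ref{th:S}).
\item For finding a point of $C$ close to a given convex set that meets $C$, the
optimal distance lies between $\chi d_0/(2N+\chi)$ and $\chi d_0/(2N+1)$, where
$\chi:=(1+\gamma)/(1-\gamma)$ and $\gamma<1$ (Theorem~\ref{th:F}).
\item For $0<\gamma<1$, $N$ calls can be combined into one inexact projection with
forcing parameter $\gamma^N$, and no smaller parameter can be guaranteed
(Corollary~\ref{co:tol}).
\end{enumerate}
The upper bounds for $\gamma<1$ come from a single identity. If the query point
is moved toward the reference point, and the reference point is an exponential
average of past answers, then the error in the variational inequality of the
projection telescopes. All the lower bounds come from a single family of simplices.

Section~\ref{sec:prel} describes the oracle model and proves this identity.
Section~\ref{sec:up} presents the methods and their complexity bounds.
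Section~\ref{sec:low} proves the lower bounds and the main theorems, and
Section~\ref{sec:end} concludes.

\section{Preliminaries and basic results}\label{sec:prel}

We use the Euclidean inner product. A fixed scaling matrix, as allowed in
\cite{FLP}, reduces to this case by a linear change of variables. The exact
projection onto $C$ is denoted by ${\cal P}_C$, and $t_+:=\max\{t,0\}$. If
$\nabla f$ is $L$-Lipschitz on $\R^n$, then
\begin{equation}\label{eq:desc}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2.
\end{equation}
If $f$ is also $\mu$-strongly convex, then \cite[Theorem~2.1.12]{Nest} can be
written as
\begin{equation}\label{eq:sector}
\big\langle\nabla f(y)-\nabla f(x)-\mu(y-x),\
L(y-x)-\nabla f(y)+\nabla f(x)\big\rangle\ge0.
\end{equation}

\subsection{The oracle model}

For $u\in C$, $v\in\R^n$ and $\gamma\ge0$, let $\cR_{C,\gamma}(u,v)$ be the set of
points $w\in C$ satisfying \eqref{eq:R}. This set contains ${\cal P}_C(v)$ and
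grows with $\gamma$.

\begin{definition}\label{def:method}
A \emph{method with $N$ calls} for a class of problems is a deterministic
procedure that is given $x^0\in C$, $\gamma$, the constants of the class and a
complete description of the objective, but not $C$. For $t=1,\dots,N$, it chooses
$u^t\in C$ and $v^t\in\R^n$ as functions of the previous answers, and receives an
arbitrary $w^t\in\cR_{C,\gamma}(u^t,v^t)$. It then returns a point $\hat x\in C$.
The inclusions $u^t\in C$ and $\hat x\in C$ must hold for every problem in the
class and all admissible answers.
\end{definition}

We study three classes. In each, there is a solution $x^*$ with
$\|x^0-x^*\|\le d_0$.
\begin{itemize}
\item[{\bf C.}] The function $f$ is convex with $L$-Lipschitz gradient,
$f(x^0)-f^*\le Ld_0^2$, and $\diam C\le\Delta$, where $2d_0\le\Delta\le+\infty$.
The error is $f(\hat x)-f^*$.
\item[{\bf S.}] The function $f$ is $\mu$-strongly convex with $L$-Lipschitz
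gradient. The error is $\|\hat x-x^*\|$.
\item[{\bf F.}] The objective is $\dist(\cdot,T)$ for a given closed convex set
$T$, and $x^*\in C\cap T$. The error is $\dist(\hat x,T)$.
\end{itemize}
The optimal errors $E^{\bf C}_N(\gamma)$, $E^{\bf S}_N(\gamma)$ and
$E^{\bf F}_N(\gamma)$ are defined as the infimum, over methods with $N$ calls, of
the supremum of the error over all dimensions, problems and admissible answers.
They are nondecreasing in $\gamma$.

\subsection{Damped inexact projections}

In this subsection $0\le\gamma<1$. Given $r\in(\sqrt\gamma,1]$, define the
positive constants
\begin{equation}\label{eq:ml}
m:=(1-\gamma)(r^2-\gamma)+\gamma(1-r^2)=(1-2\gamma)r^2+\gamma^2,\qquad
\lambda:=\frac{(1-\gamma)(r^2-\gamma)}{m}.
\end{equation}

\begin{definition}\label{def:damped}
Let $u\in C$ and $z\in\R^n$. We write $(w,u^+)\in{\cal Q}_r(u,z)$ if
\[
w\in\cR_{C,\gamma}(u,v),\qquad v:=u+\frac{m}{r^2-\gamma^2}(z-u),\qquad
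u^+=\gamma u+(1-\gamma)w.
\]
\end{definition}

Computing such a pair takes one call, and both points belong to $C$. The next
lemma is a dissipation inequality, of the kind used in \cite{LRP} to analyze
first-order methods.

\begin{lemma}\label{le:key}
If $(w,u^+)\in{\cal Q}_r(u,z)$, then, for all $y\in C$,
\begin{equation}\label{eq:key}
\lambda\|w-y\|^2-\ip{z-y}{w-y}\le
\frac\gamma m\big(r^2\|u-y\|^2-\|u^+-y\|^2\big).
\end{equation}
In particular, for $r=1$ we have $v=u+(z-u)/\chi$ and
\begin{equation}\label{eq:key1}
\ip{z-w}{y-w}\le\frac{\gamma}{(1-\gamma)^2}\big(\|u-y\|^2-\|u^+-y\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We claim that
\begin{multline*}
(r^2-\gamma^2)\big[\ip{v-w}{y-w}-\gamma\|w-u\|^2\big]\\
=m\ip{z-w}{y-w}-\gamma(1-r^2)\|w-y\|^2+\gamma\big(\|u^+-y\|^2-r^2\|u-y\|^2\big).
\end{multline*}
By translation we may assume $u=0$, so that $u^+=(1-\gamma)w$ and
$(r^2-\gamma^2)v=mz$. The terms containing $v$ and $z$ then agree, and the terms
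in $\|y\|^2$ cancel. On the right-hand side, the coefficients of $\ip wy$ and
$\|w\|^2$ are, respectively,
\begin{align*}
-m+2\gamma(1-r^2)-2\gamma(1-\gamma)&=-(r^2-\gamma^2),\\
m-\gamma(1-r^2)+\gamma(1-\gamma)^2&=(1-\gamma)(r^2-\gamma^2),
\end{align*}
as on the left-hand side. This proves the claim. The left-hand side is nonpositive
by \eqref{eq:R}. Since $\ip{z-w}{y-w}=\|w-y\|^2-\ip{z-y}{w-y}$ and
$m-\gamma(1-r^2)=m\lambda$, we obtain \eqref{eq:key}. For $r=1$ we have
$\lambda=1$ and $m=(1-\gamma)^2$, which gives \eqref{eq:key1}.
\end{proof}

With zero on its right-hand side, \eqref{eq:key1} would say that
$w={\cal P}_C(z)$. The actual right-hand side telescopes when $u^+$ is the next
reference point, whatever the next point $z$ is. When the query point is kept
fixed, the same averaging reduces the forcing parameter.

\begin{lemma}\label{le:comp}
Fix $v\in\R^n$ and put $g_y(x):=\ip{v-x}{y-x}$.
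\begin{itemize}
\item[(i)] For $u,w\in C$, we have $w\in\cR_{C,\gamma}(u,v)$ if and only if
$g_y(\gamma u+(1-\gamma)w)\le\gamma g_y(u)$ for all $y\in C$.
\item[(ii)] Let $u^0\in C$, $w^k\in\cR_{C,\gamma}(u^{k-1},v)$ and
$u^k=\gamma u^{k-1}+(1-\gamma)w^k$, for $k=1,\dots,N$. Then
$\bar w:=(u^N-\gamma^Nu^0)/(1-\gamma^N)$ belongs to $\cR_{C,\gamma^N}(u^0,v)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $g_y-\|\cdot\|^2$ is affine,
\[
g_y(\gamma u+(1-\gamma)w)-\gamma g_y(u)=(1-\gamma)\big[g_y(w)-\gamma\|w-u\|^2\big],
\]
which proves (i). In (ii), $\bar w$ is a convex combination of $w^1,\dots,w^N$, so
$\bar w\in C$. Using (i) $N$ times gives $g_y(u^N)\le\gamma^Ng_y(u^0)$ for all
$y\in C$. Now apply (i) with the parameter $\gamma^N$.
\end{proof}

\section{Inexact methods and iteration-complexity bounds}\label{sec:up}

\subsection{Smooth convex problems}

Let $f$ be convex with $L$-Lipschitz gradient, and put $\tau_k:=2/(k+2)$ and
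$h_k:=f(x^k)-f^*$. We first insert damped projections into the accelerated method
of Auslender and Teboulle \cite{AT}. All gradients are evaluated at feasible points.

\begin{algorithm}[H]
\caption{Accelerated gradient projection, $0\le\gamma<1$}\label{alg:acc}
\begin{description}
\item[Step 0.] Set $w^0=u^0=x^0$ and $k\gets0$.
\item[Step 1.] Set $y^k=(1-\tau_k)x^k+\tau_kw^k$ and compute
$(w^{k+1},u^{k+1})\in{\cal Q}_1\big(u^k,\,w^k-\nabla f(y^k)/(L\tau_k)\big)$.
\item[Step 2.] Set $x^{k+1}=(1-\tau_k)x^k+\tau_kw^{k+1}$ and $k\gets k+1$. Go to
Step~1.
\end{description}
\end{algorithm}

\begin{proposition}\label{pr:acc}
For every $N\ge1$, Algorithm~\ref{alg:acc} satisfies
\[
f(x^N)-f^*\le\frac{1+\gamma^2}{(1-\gamma)^2}\cdot\frac{2L\|x^0-x^*\|^2}{(N+1)^2}.
\]
\end{proposition}
\begin{proof}
Let $V_k:=\frac12\|w^k-x^*\|^2+\gamma(1-\gamma)^{-2}\|u^k-x^*\|^2$. Inequality
\eqref{eq:key1} with $y=x^*$ reads
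\[
\frac1{L\tau_k}\ip{\nabla f(y^k)}{w^{k+1}-x^*}\le
V_k-V_{k+1}-\tfrac12\|w^{k+1}-w^k\|^2.
\]
Since $x^{k+1}-y^k=\tau_k(w^{k+1}-w^k)$, inequality \eqref{eq:desc} and the
convexity of $f$ give
\[
h_{k+1}\le(1-\tau_k)h_k+\tau_k\ip{\nabla f(y^k)}{w^{k+1}-x^*}
+\tfrac12L\tau_k^2\|w^{k+1}-w^k\|^2.
\]
Hence $h_{k+1}/\tau_k^2\le(1-\tau_k)h_k/\tau_k^2+L(V_k-V_{k+1})$. We have
$\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ for $k\ge1$, so summation
yields $h_N\le L\tau_{N-1}^2V_0$. This is the stated bound.
\end{proof}

For $\gamma<1/2$, the factor $(1+\gamma^2)/(1-\gamma)^2$ is at most the factor
$1/(1-2\gamma)$ obtained from \cite{BGK}. The next result holds for every
$\gamma$. It uses the fact that projecting a distant point approximates linear
minimization, as in \cite{Hu,Wood} for other notions of projection.

\begin{proposition}\label{pr:fw}
Let $\gamma\ge0$ and $\diam C\le\Delta<\infty$. Put
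$\alpha_k:=2(1+\gamma)/(L\tau_k)$, and let
\[
w^{k+1}\in\cR_{C,\gamma}\big(x^k,\,x^k-\alpha_k\nabla f(x^k)\big),\qquad
x^{k+1}=(1-\tau_k)x^k+\tau_kw^{k+1}.
\]
Then $f(x^N)-f^*\le4L\Delta^2/(N+2)$ for all $N\ge1$.
\end{proposition}
\begin{proof}
By \eqref{eq:R},
\[
\alpha_k\ip{\nabla f(x^k)}{w^{k+1}-x^*}\le
\ip{w^{k+1}-x^k}{x^*-w^{k+1}}+\gamma\|w^{k+1}-x^k\|^2\le(1+\gamma)\Delta^2.
\]
With \eqref{eq:desc} and convexity, this gives
$h_{k+1}\le(1-\tau_k)h_k+L\tau_k^2\Delta^2$. Thus $h_1\le L\Delta^2$, and the
result follows by induction because $(k+1)(k+3)\le(k+2)^2$.
\end{proof}

\subsection{Strongly convex problems}

Let $0\le\gamma<1$ and $0<\mu<L$, and let $r$ be the positive root of
\eqref{eq:r}. Then $\sqrt\gamma<r<1$. By \eqref{eq:r}, we have
$(1-r)(r+\gamma)=(1-\gamma)(1-q)r$ and $(1+r)(r-\gamma)=(1-\gamma)(1+q)r$.
Therefore
\begin{equation}\label{eq:r2}
\sqrt L\,(1-r)(r+\gamma)=\sqrt\mu\,(1+r)(r-\gamma).
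\end{equation}
With $m$ and $\lambda$ as in \eqref{eq:ml}, define
\[
\nu:=2\lambda-1,\qquad\eta:=\frac{r^2-\gamma^2}{m\sqrt{L\mu}},\qquad
G(y):=\nu y+\eta\nabla f(y),\qquad Z(y):=y-\eta\nabla f(y).
\]
Note that $G(y)+Z(y)=2\lambda y$.

\begin{lemma}\label{le:G}
The map $G$ is a bijection of $\R^n$ with Lipschitz constant $2\lambda/(1-r)$, and
$\|Z(y)-Z(x)\|\le r\|G(y)-G(x)\|$ for all $x,y\in\R^n$.
\end{lemma}
\begin{proof}
We have $m\nu=r^2-2\gamma+\gamma^2$, and so
$m(1\pm\nu r)=(1\pm r)(r\mp\gamma)^2$. By \eqref{eq:r2}, it follows that
$\eta\mu=(1-\nu r)/(1+r)$ and $\eta L=(1+\nu r)/(1-r)$, that is,
\[
\nu+\eta\mu=\frac{2\lambda}{1+r},\qquad\nu+\eta L=\frac{2\lambda}{1-r}.
\]
Thus $G$ is the gradient of the strongly convex function
$\frac\nu2\|\cdot\|^2+\eta f$, and the first assertion follows. Put
$\delta G:=G(y)-G(x)$ and $\delta Z:=Z(y)-Z(x)$. Multiplying the two arguments in
\eqref{eq:sector} by $\eta(1+r)$ and $\eta(1-r)$, respectively, we obtain
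$\ip{r\,\delta G-\delta Z}{r\,\delta G+\delta Z}\ge0$. This is the second
assertion.
\end{proof}

\begin{algorithm}[H]
\caption{Damped splitting for strongly convex problems, $0\le\gamma<1$}\label{alg:sc}
\begin{description}
\item[Step 0.] Set $y^0=u^0=x^0$ and $k\gets0$.
\item[Step 1.] Compute $(w^{k+1},u^{k+1})\in{\cal Q}_r(u^k,Z(y^k))$.
\item[Step 2.] Solve $G(y^{k+1})=2\lambda w^{k+1}-Z(y^k)$ for $y^{k+1}$. Set
$k\gets k+1$ and go to Step~1.
\end{description}
\end{algorithm}

Step~2 is an unconstrained strongly convex problem that does not involve $C$. It
is a linear system when $f$ is quadratic. For $\gamma=0$, Algorithm~\ref{alg:sc}
is the Peaceman--Rachford method \cite{LM} with step size $1/\sqrt{L\mu}$, whose
rate $r=q$ is known \cite{GB}.

\begin{proposition}\label{pr:sc}
For every $N\ge1$, Algorithm~\ref{alg:sc} satisfies
\[
\|w^N-x^*\|\le M\,r^N\|x^0-x^*\|,\qquad
M:=2\sqrt{\frac1{(1-r)^2}+\frac{\gamma}{\lambda m}}.
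\]
\end{proposition}
\begin{proof}
Optimality gives $\ip{\nabla f(x^*)}{w^{k+1}-x^*}\ge0$. Hence \eqref{eq:key} with
$y=x^*$ implies
\[
\lambda\|w^{k+1}-x^*\|^2-\ip{Z(y^k)-Z(x^*)}{w^{k+1}-x^*}
\le\frac\gamma m\big(r^2\|u^k-x^*\|^2-\|u^{k+1}-x^*\|^2\big).
\]
By Step~2,
\begin{equation}\label{eq:refl}
G(y^{k+1})-G(x^*)=2\lambda(w^{k+1}-x^*)-\big(Z(y^k)-Z(x^*)\big).
\end{equation}
So $4\lambda$ times the left-hand side of the preceding inequality equals
$\|G(y^{k+1})-G(x^*)\|^2-\|Z(y^k)-Z(x^*)\|^2$. By Lemma~\ref{le:G}, the quantity
\[
V_k:=\|G(y^k)-G(x^*)\|^2+\frac{4\lambda\gamma}m\|u^k-x^*\|^2
\]
therefore satisfies $V_{k+1}\le r^2V_k$ and $V_0\le\lambda^2M^2\|x^0-x^*\|^2$.
Finally, \eqref{eq:refl} and Lemma~\ref{le:G} give
$2\lambda\|w^N-x^*\|\le\sqrt{V_N}+r\sqrt{V_{N-1}}\le2r^N\sqrt{V_0}$.
\end{proof}

\subsection{Convex feasibility problems}

For class {\bf F} we use the same splitting with $r=1$ and average the answers.

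\begin{algorithm}[H]
\caption{Damped splitting for feasibility problems, $0\le\gamma<1$}\label{alg:feas}
\begin{description}
\item[Step 0.] Set $p^0=u^0=x^0$ and $k\gets0$.
\item[Step 1.] Set $z^k=2{\cal P}_T(p^k)-p^k$ and compute
$(w^{k+1},u^{k+1})\in{\cal Q}_1(u^k,z^k)$.
\item[Step 2.] Set $p^{k+1}=2w^{k+1}-z^k$ and $k\gets k+1$. Go to Step~1.
\end{description}
\end{algorithm}

\begin{proposition}\label{pr:feas}
Let $x^*\in C\cap T$. The point $\hat x:=(x^0+2\sum_{k=1}^Nw^k)/(2N+1)$ belongs to
$C$, and $\dist(\hat x,T)\le\chi\|x^0-x^*\|/(2N+1)$.
\end{proposition}
\begin{proof}
The reflection $2{\cal P}_T-I$ is nonexpansive and fixes $x^*$, so
$\|z^k-x^*\|\le\|p^k-x^*\|$. Moreover,
$\|p^{k+1}-x^*\|^2-\|z^k-x^*\|^2=4\ip{z^k-w^{k+1}}{x^*-w^{k+1}}$. Using
\eqref{eq:key1} and summing over $k$, we get
\[
\|p^N-x^*\|^2\le\Big(1+\frac{4\gamma}{(1-\gamma)^2}\Big)\|x^0-x^*\|^2
=\chi^2\|x^0-x^*\|^2.
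\]
Let $y^k:={\cal P}_T(p^k)$. Then
$2w^{k+1}=y^{k+1}+y^k+(p^{k+1}-y^{k+1})-(p^k-y^k)$, and hence
\[
(2N+1)\hat x=y^0+\sum_{k=0}^{N-1}(y^{k+1}+y^k)+(p^N-y^N).
\]
Since $T$ is convex, $(2N+1)\dist(\hat x,T)\le\|p^N-y^N\|\le\|p^N-x^*\|$. The
convexity of $C$ gives $\hat x\in C$.
\end{proof}

\section{Lower bounds and optimal complexity}\label{sec:low}

We use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. As in
the lower bounds for linear minimization \cite{Jaggi,Lan}, the feasible set is a
simplex and each answer reveals at most one new vertex. Here the vertices are
correlated like noisy observations of a random walk. This is the model for which
exponential averaging is the optimal predictor \cite{Muth}.

\subsection{A family of simplices}

Fix $N\ge1$, $\gamma\in[0,1)$, $s\in(\gamma,1]$ and $\omega>0$, and put
$\theta:=1-\gamma$. We work in $\R^n\times\R^n$ with $n=5N+4$, and call $x_1,x_2$
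the blocks of $x=(x_1,x_2)$. For $p\in\R^2$ and $e\in\R^n$, write
$p\otimes e:=(p_1e,p_2e)$. Let
\[
a:=(s-\gamma,\ s+\gamma),\qquad
b:=\big((1+s)(s-\gamma),\ (1-s)(s+\gamma)\big),\qquad
\beta:=\sqrt{2(s^2-\gamma^2)}.
\]
Fix a unit vector $e_0$. For $e_1,\dots,e_{N+1}$ such that $e_0,\dots,e_{N+1}$ are
orthonormal, define $c^0:=(0,\beta e_0)$ and
\begin{align*}
c^t&:=\sum_{i=1}^{t-1}s^{i-1}\,b\otimes e_i+s^{t-1}\,a\otimes e_t,
\qquad 1\le t\le N,\\
c^{N+1}&:=\sum_{i=1}^{N}s^{i-1}\,b\otimes e_i+\omega\,b\otimes e_{N+1}.
\end{align*}
Set $K_t:=\conv\{c^0,\dots,c^t\}$, $C:=K_{N+1}$ and $x^0:=c^0$.

\begin{lemma}\label{le:xi}
There are mutually orthogonal vectors $\xi^1,\dots,\xi^{N+1}$ such that
\begin{equation}\label{eq:xi}
c^t=c^0+\theta\sum_{i=1}^{t-1}\xi^i+\xi^t,\qquad1\le t\le N+1.
\end{equation}
Moreover, $\|\xi^t\|=2s^t$ for $t\le N$, and
$\|\xi^{N+1}\|^2=\beta^2s^{2N}+\omega^2\|b\|^2$.
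\end{lemma}
\begin{proof}
Expanding the definitions gives
\[
\|a\|^2=4s^2-\beta^2,\qquad\ip ab=4\theta s^2-\beta^2,\qquad
\|b\|^2=4\theta^2s^2-(1-s^2)\beta^2.
\]
Put $S_j:=4\theta^2\sum_{i=1}^{j-1}s^{2i}$. The third equality implies
$\beta^2+\|b\|^2\sum_{i=1}^{j-1}s^{2i-2}=S_j+\beta^2s^{2j-2}$. Therefore, for
$1\le j<t\le N+1$,
\[
\ip{c^j-c^0}{c^t-c^0}=S_j+4\theta s^{2j},\qquad\|c^j-c^0\|^2=S_j+4s^{2j},
\]
and $\|c^{N+1}-c^0\|^2=S_{N+1}+\beta^2s^{2N}+\omega^2\|b\|^2$. This is the Gram
matrix that \eqref{eq:xi} produces from orthogonal vectors with the stated norms.
The triangular system \eqref{eq:xi} is invertible, so its solution has those inner
products.
\end{proof}

\begin{lemma}\label{le:ans}
Let $1\le t\le N$ and $u\in K_{t-1}$, and assume that $\ip{v-c^0}{c^l-c^t}=0$ for
all $l>t$. Let $\pi(x)$ be the barycentric coordinate of $x\in K_t$ at the vertex
$c^t$, and put $\sigma:=\gamma\|\xi^t\|^2=4\gamma s^{2t}$. Then every minimizer
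$w$ of $\|x-v\|^2-\sigma\pi(x)^2$ over $x\in K_t$ belongs to
$\cR_{C,\gamma}(u,v)$.
\end{lemma}
\begin{proof}
The first-order optimality condition at $w$ is
\[
\ip{v-w}{y-w}\le\sigma\pi(w)\big(\pi(w)-\pi(y)\big),\qquad\forall~y\in K_t.
\]
Let $l>t$. By \eqref{eq:xi}, $w-c^0$ is $\pi(w)\xi^t$ plus a combination of the
$\xi^i$ with $i<t$, whereas $c^l-c^t$ is $-\gamma\xi^t$ plus a combination of the
$\xi^i$ with $i>t$. Thus
$\ip{v-w}{c^l-c^t}=-\ip{w-c^0}{c^l-c^t}=\sigma\pi(w)$. Adding the optimality
condition at $y=c^t$, we obtain $\ip{v-w}{c^l-w}\le\sigma\pi(w)^2$.

Hence $\ip{v-w}{y-w}\le\sigma\pi(w)^2$ for every vertex $y$ of $C$, and so for
every $y\in C$. Finally, the component of $w-u$ along $\xi^t$ is $\pi(w)\xi^t$,
which gives $\sigma\pi(w)^2\le\gamma\|w-u\|^2$.
\end{proof}

\begin{lemma}\label{le:res}
Fix an objective, and consider a class that contains the problem with this
objective, $C=K_{N+1}$ and $x^0=c^0$, for every choice of $e_1,\dots,e_{N+1}$. For
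each method with $N$ calls, these vectors and admissible answers can be chosen so
that $\hat x\in K_N$.
\end{lemma}
\begin{proof}
Write $u^{N+1}:=\hat x$, and proceed for $t=1,2,\dots$ as follows. The previous
answers determine $u^t$ and, if $t\le N$, also $v^t$. Choose a unit vector $e_t$
orthogonal to $e_0,\dots,e_{t-1}$ and to both blocks of all the points $u^j,v^j$
produced so far. This imposes at most $5N+3$ linear conditions, and it fixes
$c^t$. If $t\le N$ and $u^t\in K_{t-1}$, answer with a minimizer from
Lemma~\ref{le:ans}, which depends only on $c^0,\dots,c^t$ and $v^t$. Otherwise,
stop and choose the remaining vectors $e_i$ by the same rule.

In the resulting simplex, for $l>t\ge1$, both blocks of $c^l-c^t$ lie in the span
of $e_t,\dots,e_{N+1}$. So, for each answered call $t$, this vector is orthogonal
to $c^0$ and $v^t$. By Lemma~\ref{le:ans}, all the answers are admissible.

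Now let $t$ be the index at which we stopped. By Definition~\ref{def:method},
$u^t\in C$. Let $l$ be the largest index of a vertex with positive weight in
$u^t$. If $l\ge t$, then the first block of $u^t$ is not orthogonal to $e_l$,
because $a_1>0$ and $\omega b_1>0$. This contradicts the choice of $e_l$. Thus
$u^t\in K_{t-1}$, which forces $t=N+1$ and $\hat x\in K_N$.
\end{proof}

\begin{remark}\label{re:scale}
Condition \eqref{eq:R} is invariant under dilations $x\mapsto\rho x$, and
replacing $f$ by $\rho^2f(\cdot/\rho)$ preserves $L$ and $\mu$. In the proofs
below we may therefore rescale so that $d_0=\|c^{N+1}-c^0\|$, keeping
$\Delta/d_0$ fixed. This value does not depend on $e_1,\dots,e_{N+1}$.
\end{remark}

\subsection{Optimal complexity bounds}

\begin{theorem}\label{th:F}
Let $N\ge1$. If $0\le\gamma<1$ and $\chi=(1+\gamma)/(1-\gamma)$, then
\[
\frac{\chi\,d_0}{2N+\chi}\le E^{\bf F}_N(\gamma)\le\frac{\chi\,d_0}{2N+1}.
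\]
If $\gamma\ge1$, then $E^{\bf F}_N(\gamma)=d_0$.
\end{theorem}
\begin{proof}
Let $\gamma<1$. The upper bound is Proposition~\ref{pr:feas}. For the lower bound,
take $s=1$ and $T:=\R^n\times\{0\}$. Then $a=(\theta,1+\gamma)$, $b=(2\theta,0)$
and $\beta^2=2\theta(1+\gamma)$. Hence $c^{N+1}\in C\cap T$ and
\begin{equation}\label{eq:d0}
d_0^2=\beta^2+4\theta^2(N+\omega^2)=\beta^2\big(1+2(N+\omega^2)/\chi\big).
\end{equation}
For $x=\sum_{t=0}^N\pi_tc^t\in K_N$, the Cauchy--Schwarz inequality and
$\sum_t\pi_t=1$ give
\[
\|x_2\|^2=\beta^2\pi_0^2+(1+\gamma)^2\sum_{t=1}^N\pi_t^2
\ge\Big(\frac1{\beta^2}+\frac N{(1+\gamma)^2}\Big)^{-1}=\frac{\beta^2}{1+2N/\chi}.
\]
Combining this with \eqref{eq:d0}, we obtain
\begin{equation}\label{eq:far}
\dist(x,T)=\|x_2\|\ge\frac{d_0}{1+2(N+\omega^2)/\chi},\qquad\forall~x\in K_N.
\end{equation}
Apply Lemma~\ref{le:res} and let $\omega\downarrow0$. For $\gamma\ge1$, use
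monotonicity and let the forcing parameter in the lower bound increase to $1$. The
error $d_0$ is achieved by returning $x^0$.
\end{proof}

In particular, $E^{\bf F}_N(0)=d_0/(2N+1)$, and
$E^{\bf F}_N(\gamma)/E^{\bf F}_N(0)\to\chi$ as $N\to\infty$ for every $\gamma<1$.

\begin{theorem}\label{th:C}
For all $N\ge1$ and $\gamma\ge0$,
\[
\frac{L\,\Phi}{128}\le E^{\bf C}_N(\gamma)\le4L\,\Phi,\qquad
\Phi:=\min\Big\{d_0^2,\ \frac{\Delta^2}{N},\ \frac{d_0^2}{(1-\gamma)_+^2N^2}\Big\},
\]
where the last term is $+\infty$ if $\gamma\ge1$.
\end{theorem}
\begin{proof}
The three upper bounds follow by returning $x^0$, from Proposition~\ref{pr:fw} and
from Proposition~\ref{pr:acc}, respectively. For the lower bound, let
\[
\theta:=\max\Big\{1-\gamma,\ \frac1N,\ \frac{2d_0}{\Delta\sqrt N}\Big\}\in(0,1].
\]
Since $1-\theta\le\gamma$, it suffices to bound $E^{\bf C}_N(1-\theta)$. Take the
simplex with forcing parameter $1-\theta$, $s=1$ and $\omega^2=1/2$, and let
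$f(x):=\frac L2\|x_2\|^2$. Then $c^{N+1}$ is a solution, $f^*=0$ and
$f(x^0)=L\beta^2/2\le Ld_0^2$.

By \eqref{eq:xi}, the difference of two vertices is a combination of the $\xi^i$
with coefficients in $[-1,1]$, at most two of which exceed $\theta$ in absolute
value. Since $\|\xi^i\|=2$ for $i\le N$ and $d_0^2=4\theta^2N+\|\xi^{N+1}\|^2$, we
have
\[
(\diam C)^2\le d_0^2+8\le d_0^2+\frac{2d_0^2}{\theta^2N}
\le d_0^2+\frac{\Delta^2}2\le\Delta^2.
\]
So the problem belongs to class {\bf C}. For this simplex,
$1/\chi=\theta/(2-\theta)\le\theta$. As $\theta N\ge1$, the denominator in
\eqref{eq:far} is at most $1+(2N+1)\theta\le4\theta N$. Lemma~\ref{le:res} now
gives $f(\hat x)\ge Ld_0^2/(32\theta^2N^2)\ge L\Phi/128$.
\end{proof}

\begin{theorem}\label{th:S}
Let $0<\mu<L$ and $N\ge1$. If $0\le\gamma<1$ and $r$ is the positive root of
\eqref{eq:r}, then
\[
r^Nd_0\le E^{\bf S}_N(\gamma)\le M\,r^Nd_0,
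\]
where $M$ depends only on $\gamma$ and $L/\mu$. If $\gamma\ge1$, then
$E^{\bf S}_N(\gamma)=d_0$.
\end{theorem}
\begin{proof}
Let $\gamma<1$. The upper bound is Proposition~\ref{pr:sc}. For the lower bound,
take $s=r$ and $\omega^2=s^{2N}/(1-s^2)$. Let $H$ multiply the first block or
coordinate by $\mu$ and the second by $L$, and define
\[
\Lambda:=\frac{\ip{Hb}b}{1-s^2},\qquad
f(x):=\frac12\ip{Hx}x+\frac\Lambda{\beta^2}\ip{c^0}x.
\]
This function does not depend on $e_1,\dots,e_{N+1}$. By \eqref{eq:r2},
\[
(1-s^2)\ip{Hb}a-\ip{Hb}b=s\,(Lb_2^2-\mu b_1^2)=0,
\]
so $\ip{Hb}a=\Lambda$. For $1\le t\le N$, it follows that
\[
\ip{Hc^{N+1}}{c^t}=\Lambda(1-s^{2t-2})+s^{2t-2}\ip{Hb}a=\Lambda.
\]
By the choice of $\omega$, we also have $\ip{Hc^{N+1}}{c^{N+1}}=\Lambda$. The
vector $c^0$ has norm $\beta$ and is orthogonal to $Hc^{N+1}$ and to
$c^1,\dots,c^{N+1}$. Hence $\ip{\nabla f(c^{N+1})}{c^t}=\Lambda$ for all
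$t=0,\dots,N+1$, that is,
\begin{equation}\label{eq:flat}
\ip{\nabla f(c^{N+1})}{x-c^{N+1}}=0,\qquad\forall~x\in C.
\end{equation}
Thus $x^*=c^{N+1}$, and $d_0^2=\beta^2+\|b\|^2/(1-s^2)$. By Lemma~\ref{le:xi},
\begin{equation}\label{eq:farS}
\|x-x^*\|^2\ge\|\xi^{N+1}\|^2=s^{2N}d_0^2,\qquad\forall~x\in K_N,
\end{equation}
and Lemma~\ref{le:res} proves the lower bound. The case $\gamma\ge1$ follows as in
Theorem~\ref{th:F}, because $r\ge\sqrt\gamma$ tends to $1$ as $\gamma\uparrow1$.
\end{proof}

\begin{remark}
Equation \eqref{eq:r2} shows that $1-r\sim(2/\chi)\sqrt{\mu/L}$ as
$L/\mu\to\infty$. So the factor $\chi$ of Theorem~\ref{th:F} is also the exact
cost of inexactness for ill-conditioned strongly convex problems.
\end{remark}

Our last result shows that Lemma~\ref{le:comp}(ii) cannot be improved.

\begin{corollary}\label{co:tol}
Let $0<\gamma<1$, $0\le\gamma'<1$ and $N\ge1$. There is a method that, given $x^0$
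and $v$, always returns a point of $\cR_{C,\gamma'}(x^0,v)$ after $N$ calls with
forcing parameter $\gamma$ if and only if $\gamma'\ge\gamma^N$. For $\gamma\ge1$,
no such method exists for any $N$.
\end{corollary}
\begin{proof}
Sufficiency is Lemma~\ref{le:comp}(ii). For necessity, note that \eqref{eq:r2}
holds with $L=\mu=1$ and $r=\sqrt\gamma\in(\gamma,1)$. So the construction in the
proof of Theorem~\ref{th:S} applies with $s=\sqrt\gamma$. Its objective is
$\frac12\|x-v\|^2$ plus a constant, where $v:=-\Lambda c^0/\beta^2$. By
\eqref{eq:flat}, $g_{x^*}(x)=\|x-x^*\|^2$ on $C$.

By Lemma~\ref{le:res}, we may assume that $\hat x\in K_N$. Then
$x:=\gamma'x^0+(1-\gamma')\hat x$ also lies in $K_N$. Inequality \eqref{eq:farS}
and Lemma~\ref{le:comp}(i), applied with $\gamma'$, give
$\gamma^Nd_0^2\le\|x-x^*\|^2\le\gamma'd_0^2$. The last assertion follows by
monotonicity, letting the forcing parameter increase to $1$.
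\end{proof}

\section{Conclusions}\label{sec:end}

For every $\gamma<1$, feasible inexact projections allow the same orders of
convergence as exact ones, and we have determined the loss as a function of
$\gamma$. For $\gamma\ge1$, they yield only the Frank--Wolfe order in the worst
case. The value $\gamma=1/2$ plays no special role in these bounds.

Our lower bounds concern deterministic methods in dimension proportional to $N$,
and they do not cover randomized methods. The exact rate in Theorem~\ref{th:S} is
attained with an implicit step on $f$, and we have not determined the exact rate
for methods limited to one gradient per projection. Finally, we have counted
projections without regard to their individual cost. The factor
$(1+\gamma)/(1-\gamma)$ indicates how much cheaper an inexact projection must be
for its use to pay off in the worst case.

\begin{thebibliography}{99}\small
\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira, L.~F. Prudente. Inexact gradient
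projection method with relative error tolerance. arXiv:2101.11146, 2021.
\bibitem{AT} A.~Auslender, M.~Teboulle. Interior gradient and proximal methods for
convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
\bibitem{BGK} Y.~Bello-Cruz, M.~L.~N. Gon\c{c}alves, N.~Krislock. On inexact
accelerated proximal gradient methods with relative error rules.
arXiv:2005.03766, 2020.
\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'{\i}nez, M.~Raydan. Inexact spectral
projected gradient methods on convex sets. \emph{IMA J. Numer. Anal.} 23, 2003.
\bibitem{OFS} F.~R. de Oliveira, O.~P. Ferreira, G.~N. Silva. Newton's method with
feasible inexact projections for solving constrained generalized equations.
\emph{Comput. Optim. Appl.} 72, 2019.
\bibitem{FLP} O.~P. Ferreira, M.~V. Lemes, L.~F. Prudente. On the inexact scaled
gradient projection method. arXiv:2106.04786, 2021.
\bibitem{Garber} D.~Garber. Complexities of weak proximal oracle methods for
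composite convex optimization. arXiv:2609.24423, 2026.
\bibitem{GB} P.~Giselsson, S.~Boyd. Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{Hu} T.~Hu. Robustness of the Frank--Wolfe method under inexact oracles and
the cost of linear minimization. arXiv:2601.11548, 2026.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex
optimization. \emph{Proc. ICML}, 2013.
\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a
linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{LRP} L.~Lessard, B.~Recht, A.~Packard. Analysis and design of optimization
algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LM} P.-L. Lions, B.~Mercier. Splitting algorithms for the sum of two
nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
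\bibitem{MS} R.~D.~C. Monteiro, B.~F. Svaiter. An accelerated hybrid proximal
extragradient method for convex optimization and its implications to second-order
methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{Muth} J.~F. Muth. Optimal properties of exponentially weighted forecasts.
\emph{J. Amer. Statist. Assoc.} 55, 1960.
\bibitem{NY} A.~S. Nemirovski, D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nest} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{SS} M.~V. Solodov, B.~F. Svaiter. A unified framework for some inexact
proximal point algorithms. \emph{Numer. Funct. Anal. Optim.} 22, 2001.
\bibitem{Wood} Z.~Woodstock. High-precision linear minimization is no slower than
projection. arXiv:2501.18454, 2025.
\bibitem{WS} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{Adv. Neural Inf. Process. Syst.} 29, 2016.
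\end{thebibliography}
\end{document}
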